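# Nearest Neighbor Regression with Arbitrary Probability Weights: The Strong Law and a Critical Exponent for the Design Density

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ are i.i.d., that $X$ has law $\mu$ on $R^d$, and that $|Y|\le c$ for some constant $c$. Fix $x$ and rank the first $n$ observations by their Euclidean distance to $x$, the smaller index coming first in a tie. Write $(X_i(x),Y_i(x))$ for the observation of rank $i$. Any sequence of probability vectors $v_n=(v_{n1},\ldots,v_{nn})$ defines a *nearest neighbor estimate*

$$m_n(x)=\sum_{i=1}^n v_{ni}Y_i(x) \tag{1}$$

of $m(x)=E(Y|X=x)$. Put $v_n^*=\max_i v_{ni}$ and $v_n(S)=\sum_{i\in S}v_{ni}$.

Devroye (1982) showed that distribution-free pointwise consistency requires

$$\sum_{i>\varepsilon n}v_{ni}\to0\quad\text{for all }\varepsilon>0, \tag{2}$$

$$v_n^*\to0. \tag{3}$$

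All his sufficient conditions also restrict the shape of the weights:

$$\sum_{i>\alpha/v_n^*}v_{ni}\to0\quad\text{for some }\alpha>0. \tag{4}$$

He obtained almost sure convergence from (2), (4) and $v_n^*\log\log n\to0$, assuming further that $v_{n1}\ge\cdots\ge v_{nn}$ and that $v_n^*$ is monotone and dominatedly varying. Biau and Devroye (2015, Chap. 11) give a textbook account of the pointwise theory. For integrated errors, see Stone (1977), Devroye et al. (1994) and Györfi et al. (2026).

We ask what becomes of these laws when the shape restrictions are removed. The estimate may then skip neighbors, or use different ranks for each $n$. May one average over the ranks $1,4,9,16,\ldots$, or over $1,3,9,27,\ldots$? May one discard the $k_n$ nearest neighbors and average the next $\ell_n$? We call the last rule the *ring estimate*. We know of no earlier criterion for almost sure pointwise convergence that covers such weights.

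**Definition.** The estimate is *wpc*, *spc* or *cpc* (weakly, strongly or completely pointwise consistent) *on a class* if, for each $(X,Y)$ in the class and almost all $x(\mu)$, $m_n(x)\to m(x)$ in probability, almost surely or completely, respectively. For given $d$, we use three classes:

- $\mathscr A$ contains all $(X,Y)$ with bounded $Y$.
- $\mathscr C$ is the subclass in which $m$ has a version that is continuous at almost all $x(\mu)$. Here $\mu$ is arbitrary.
- $\mathscr D_p$ is the subclass in which $X$ has a density that is locally in $L^p$. Here $m$ is arbitrary.

We determine all weight arrays that are wpc, spc or cpc on $\mathscr C$, and on $\mathscr D_p$ for $d\ge2$ and $p>d/(d-1)$. On these classes (2) and (3) already suffice for weak consistency.

The main result is the strong law. Besides (2), it has two conditions, neither implying the other. The matrix $(v_{ni})$ must sum almost every sequence of random signs to zero, and certain sparse sets of ranks must carry vanishing weight. Thus, on these classes, averaging over the first $k_n$ squares is spc when $k_n/\log\log n\to\infty$ and $k_n^2/n\to0$. Averaging over the first $k_n$ powers of 3 can be wpc but is never spc. For weights satisfying (4), the same strong law holds on all of $\mathscr A$.

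The restrictions on $d$ and $p$ are sharp. The criteria fail on $\mathscr D_p$ when $d=1$ or $p=d/(d-1)$, and they fail for the uniform density if the maximum norm is used.

Sect. 2 contains the lemmas. The theorems are stated and proved in Sect. 3.

## 2. Lemmas

The letter $C$ denotes positive constants that depend at most on $d$ and may change from line to line. Call $x$ *regular* if $x\in\operatorname{support}(\mu)$ and some version $h(r)$ of $E(Y\mid\|X-x\|=r)$, with $|h|\le c$, satisfies $h(r)\to h(0)=m(x)$ as $r\downarrow0$.

**Lemma 1.** *(Means over spheres.) Almost all $x(\mu)$ are regular if $(X,Y)\in\mathscr C$, or if $(X,Y)\in\mathscr D_p$ with $d\ge2$ and $p>d/(d-1)$.*

*Proof of Lemma 1.* Every continuity point of $m$ in the support is regular, which settles $\mathscr C$.

Let $A_rg(x)$ be the mean of $g$ over the sphere with center $x$ and radius $r$. We use the spherical differentiation theorem of Stein (1976) for $d\ge3$ and Bourgain (1986) for $d=2$: if a Borel function $g$ is locally in $L^p$, $p>d/(d-1)$, then $A_rg(x)\to g(x)$ as $r\downarrow0$ for Lebesgue almost all $x$. Apply it to the density $f$ and to $mf$. By polar coordinates, $A_r(mf)(x)/A_rf(x)$ is a version of $h(r)$, and $f(x)>0$ for almost all $x(\mu)$. ∎

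For fixed $x$, put $D_j=\|X_j-x\|$ and $D=(D_1,D_2,\ldots)$. Let $\pi_n(i)$ be the index of the observation of rank $i$ at time $n$. For $i>n$, set $\pi_n(i)=i$ and $v_{ni}=0$. Let $\sigma_1,\sigma_2,\ldots$ be independent fair signs, independent of $D$, and define

$$Z_n=\sum_i v_{ni}\sigma_{\pi_n(i)},\qquad Z_n^0=\sum_i v_{ni}\sigma_i. \tag{5}$$

If ties were broken by auxiliary uniform variables, the ranks of $D_n$ among $D_1,\ldots,D_n$ would be independent and uniform on $\{1,\ldots,n\}$. Breaking ties by index can only increase these ranks. Hence the events

$$[\pi_n\text{ and }\pi_{n-1}\text{ differ on }\{1,\ldots,r\}],\qquad n\ge2,$$

are contained in independent events of probability at most $r/n$. The first $r$ neighbors therefore change about once while $\log n$ grows by $1/r$. This suggests the following grouping of ranks and times.

**Definition.** A *cell* is a pair of nonnegative integers. The cell of rank $i$ at time $n$ is

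$$\Gamma(i,n)=(s,\lfloor2^s\log n\rfloor),\qquad s=\lceil\log_2i\rceil.$$

A *prior* is a nonnegative function $\nu$ on the cells with sum at most 1. A set $S=\{i_1<i_2<\cdots\}\subseteq\{1,\ldots,n\}$ is

- *$\nu$-sparse* at time $n$ if $\nu(\Gamma(i_a,n))\le e^{1-a}$ for all $a$;
- *lacunary* at time $n\ge3$ if $i_a\ge e^{a-1}/\log n$ for all $a$.

Let $\Lambda_n(\nu)$ be the maximum of $v_n(S)$ over the $\nu$-sparse sets, and let $\lambda_n$ be its maximum over the lacunary sets.

Subsets of sparse sets are sparse. Singletons are both sparse and lacunary, so $v_n^*\le\min(\Lambda_n(\nu),\lambda_n)$. The integers $n$ with a given value of $\lfloor2^s\log n\rfloor$ form an interval $[n',n'']$, and

$$\sum_{n'<n\le n''}2^s/n\le2^s\log(n''/n')\le1. \tag{6}$$

**Lemma 2.** *(Sparse and lacunary sets.)*

(i) *If $\nu'\ge2^{-k}\nu$ for an integer $k\ge1$, then $\Lambda_n(\nu')\le\Lambda_n(\nu)+kv_n^*$.*

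(ii) *The prior $\nu_0(s,t)=2^{-s-2}(t+1)^{-2}$ satisfies $\Lambda_n(\nu_0)\le8\lambda_n$ for $n\ge3$.*

(iii) *For every prior, $\lambda_n\le\Lambda_n(\nu)$ for infinitely many $n$.*

*Proof of Lemma 2.* Deleting the first $k$ elements of a $\nu'$-sparse set leaves a $\nu$-sparse set. This gives (i).

For (ii), note that $\nu_0(\Gamma(i,n))\ge(i\log n)^{-3}/72$. A $\nu_0$-sparse set thus has $i_a\log n\ge e^{(a-6)/3}$. Remove its first five elements and deal the others cyclically into three sets. Each of these is lacunary.

For (iii), let $T_n=\sum_{s:2^s<2n}2^s\nu(s,\lfloor2^s\log n\rfloor)$. By (6), $\sum_nT_n/n\le3$. Hence $T_n\le1/\log n$ infinitely often. For such $n$ we have $\nu(\Gamma(i,n))\le1/(i\log n)$ for all $i\le n$, so every lacunary set is $\nu$-sparse. ∎

By (i), if $\Lambda_n(\nu)\to0$, then the same is true of the strictly positive prior $(\nu+\nu_0)/2$.

**Lemma 3.** *(Duality.) Assume (2) and (3), and suppose that no prior satisfies $\Lambda_n(\nu)\to0$. Then there is an $\varepsilon>0$ with the following property. For each $N$ there is a random pair $(n,S)$, taking finitely many values, such that $n\ge N$, $S=\{i_1<i_2<\cdots\}\subseteq[1,n/2]$, $v_n(S)\ge\varepsilon$, and*

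$$P(|S|\ge a,\ \Gamma(i_a,n)=\Gamma)\le5e^{-a/2}\quad\text{for all }a\ge1\text{ and all cells }\Gamma. \tag{7}$$

*Proof of Lemma 3.* If there were priors $\nu_k$ with $\limsup_n\Lambda_n(\nu_k)\le1/k$, then Lemma 2(i) would give $\Lambda_n(\sum_{k\ge1}2^{-k}\nu_k)\to0$. So there is an $\varepsilon>0$ such that $\limsup_n\Lambda_n(\nu)>2\varepsilon$ for every prior.

Let $\mathscr S$ be the set of pairs $(n,S)$ with $n\ge N$, $S\subseteq[1,n/2]$ and $v_n(S)\ge\varepsilon$. Define

$$\Phi(\Gamma;n,S)=\sum_{a\le|S|}e^{a/2}I_{[\Gamma(i_a,n)=\Gamma]}.$$

By (2), for every prior $\nu$ there is a pair in $\mathscr S$ with $S$ $\nu$-sparse. For this pair,

$$\sum_\Gamma\nu(\Gamma)\Phi(\Gamma;n,S)\le\sum_{a\ge1}e^{1-a/2}<5. \tag{8}$$

For large $M$, consider the finite game with payoff $\Phi$ in which one player picks a pair in $\mathscr S$ with $n\le M$, and the other picks one of the cells occurring in these pairs. If its value is at most 5 for some $M$, an optimal mixed strategy of the first player satisfies (7).

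Otherwise the minimax theorem gives priors $\nu^M$ with $\sum_\Gamma\nu^M(\Gamma)\Phi(\Gamma;n,S)>5$ for all pairs in $\mathscr S$ with $n\le M$. A subsequence converges pointwise to a prior $\nu$. Each pair involves only finitely many cells, so $\nu$ contradicts (8). ∎

**Lemma 4.** *(The drift of ranks.) Let $D_1$ have a continuous distribution. Fix $0<\eta<1$ and $(i',n')$ with $i'\le n'/2$. The pairs $(i,n)$ with $i\le n/2$ and $P(\pi_n(i)=\pi_{n'}(i'))>\eta$ lie in at most $C\eta^{-6}$ cells.*

*Proof of Lemma 4.* Suppose first that $n<n'$, and put $\tau=(n'-n)/n$. The observation of rank $i$ at time $n$ has rank $i+B$ at time $n'$. Here $B$ is conditionally binomial $(n'-n,U)$, and $U$ is beta $(i,n+1-i)$.

Binomial $(q,u)$ probabilities are at most $C(qu(1-u))^{-1/2}$. Evaluating the beta integral gives

$$E(U(1-U))^{-1/2}\le Cn(i(n+1-i))^{-1/2}\le C(n/i)^{1/2}.$$

Also $E(i+B)\le i(1+\tau)$. With Markov's inequality, we obtain

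$$P(i+B=i')\le\min\{C(i\tau)^{-1/2},\ i(1+\tau)/i'\}.$$

If this probability exceeds $\eta$, then $\tau\le C\eta^{-2}/i$ and $i\le i'\le C\eta^{-3}i$. Consequently

$$\max(i,i')\le C\eta^{-3}\min(i,i'),\qquad\max(i,i')\,|\log n-\log n'|\le C\eta^{-5}.$$

These inequalities hold for $n>n'$ by symmetry, and trivially for $n=n'$. The first leaves at most $C(1+\log(1/\eta))$ values of $s$. For each of them, the second leaves at most $C\eta^{-5}$ values of $\lfloor2^s\log n\rfloor$. ∎

**Lemma 5.** *(Comparison of moving and fixed ranks.) If $\Lambda_n(\nu)\to0$ for some prior, then, whatever the distribution of $D_1$,*

$$E(\limsup|Z_n|\mid D)=E\limsup|Z_n^0|\quad\text{a.s.}$$

*Proof of Lemma 5.* We use the following inequality (Talagrand, 1988; Ledoux, 2001, Chap. 4). If $F$ is convex and $b$-Lipschitz for the Euclidean norm on $R^k$, and $\sigma=(\sigma_1,\ldots,\sigma_k)$, then

$$P(|F(\sigma)-EF(\sigma)|>ub)\le Ce^{-u^2/C},\qquad u>0, \tag{9}$$

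with an absolute constant $C$. We may take $\nu$ strictly positive, and we write $\Lambda_n=\Lambda_n(\nu)$.

*Step 1. Levels.* For $l\ge0$, let $r_l(n)$ be the largest $2^s$ with

$$\nu(s,\lfloor2^s\log n\rfloor)\ge\exp(-2^l),$$

or 0 if there is none. Put $r_{-1}(n)=0$ and $I_l(n)=(r_{l-1}(n),r_l(n)]$. Then $r_l(n)\uparrow\infty$ as $l\to\infty$.

Let $Q_l$ be the number of different lists $(\pi_n(i))_{i\le r_l(n)}$ as $n$ runs through all positive integers. At most $\exp(2^l)$ cells have mass at least $\exp(-2^l)$. By (6), each of them contributes at most two lists on average. Thus $EQ_l\le1+2\exp(2^l)$. By the Borel–Cantelli lemma, there is almost surely a finite $K=K(D)\ge1$ such that $Q_l\le\exp(K2^l)$ for all $l$. From now on $D$ is fixed, and expectations refer to the signs.

*Step 2. Removal of the large weights.* From each $I_l(n)\cap[1,n]$ choose $2^l$ ranks with the largest weights, or all ranks if there are fewer. Let $H$ be the set of chosen ranks. Deal its elements, in increasing order, cyclically into four sets.

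If the $a$-th element $i$ of one of these sets lies in $I_l(n)$, then $a-1<2^{l-1}$. For $l=0$ this means $a=1$. For $l\ge1$ we have $i>r_{l-1}(n)$, and therefore

$$\nu(\Gamma(i,n))<\exp(-2^{l-1})\le e^{1-a}.$$

So the four sets are sparse, and $v_n(H)\le4\Lambda_n$.

Let $t_{ni}=v_{ni}I_{[i\notin H]}$ and $b_l(n)=(2^l\sum_{i\in I_l(n)}t_{ni}^2)^{1/2}$. On $I_l(n)$ we have $t_{ni}\le2^{-l}v_n(H\cap I_l(n))$. By the Cauchy–Schwarz inequality,

$$\sum_lb_l(n)\le\sum_l\big(v_n(H\cap I_l(n))\,v_n(I_l(n))\big)^{1/2}\le2\Lambda_n^{1/2}.$$

*Step 3. A common approximation.* Fix $N<M$ and put $\eta=2\sup_{n\ge N}\Lambda_n^{1/2}$. For $N\le n\le M$, let $\beta_l(n)$ be the least positive multiple of $\eta2^{-l}$ that is at least $b_l(n)$. It takes at most $2^l$ values, and $\sum_l\beta_l(n)\le3\eta$.

Choose $L$ with $r_L(n)\ge n$ for all $n\in[N,M]$. For $l\le L$, partition the integers in $[N,M]$ according to the values of

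$$\big(\beta_j(n),\ (\pi_n(i))_{i\le r_j(n)}\big),\qquad j=0,\ldots,l.$$

Call the classes the *nodes* of level $l$. There are at most $\prod_{j\le l}2^jQ_j\le\exp(4K2^l)$ of them. The *children* of a node are the nodes of the next level contained in it. On a node $A$ of level $l$, the quantities $r_l(n)$, $I_l(n)$ and $\beta_l(n)$ have constant values $r(A)$, $I(A)$ and $\beta(A)$.

Define functions $F_A$ of $(y_i)_{i\le r(A)}$ by downward induction on the level:

$$F_A(y)=\max_{n\in A}\Big|\sum_it_{ni}y_i\Big|\quad(l=L),\qquad F_A=\max_{B\text{ a child of }A}\bar F_B\quad(l<L).$$

Here $\bar F_B$ is the average of $F_B$ over all choices $y_i=\pm1$, $i\in I(B)$. At level 0 the $\bar F_A$ are numbers. Let $V$ be the largest of them. Maxima and averages preserve convexity and Lipschitz bounds. So for $A$ of level $l$, the function $F_A$ is convex, and it is $2^{-l/2}\beta(A)$-Lipschitz in the coordinates belonging to $I(A)$.

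Now let either $\varphi_n=\pi_n$ for all $n$, or $\varphi_n=$ identity for all $n$. We claim that in both cases

$$V\le E\max_{N\le n\le M}\Big|\sum_it_{ni}\sigma_{\varphi_n(i)}\Big|\le V+C\eta\sqrt K. \tag{10}$$

The vector $y^A=(\sigma_{\varphi_n(i)})_{i\le r(A)}$ is the same for all $n\in A$, and its coordinates are independent fair signs. Put

$$\Delta_A=F_A(y^A)-\bar F_A(y^A),\qquad\zeta=\max_A|\Delta_A|/\beta(A).$$

Apply (9) conditionally on the coordinates outside $I(A)$, and sum over the nodes. This gives

$$P(\zeta>u)\le C\sum_l\exp\big((4K-u^2/C)2^l\big),$$

whence $E\zeta\le C\sqrt K$. If $A_0,\ldots,A_L$ are the nodes containing $n$, then

$$F_{A_0}(y^{A_0})\le V+\Delta_{A_0},\qquad F_{A_l}(y^{A_l})\le F_{A_{l-1}}(y^{A_{l-1}})+\Delta_{A_l}.$$

Hence the maximum in (10) is at most $V+3\eta\zeta$, which proves the upper bound.

For the lower bound, choose $A_0$ with $\bar F_{A_0}=V$ and reveal $y^{A_0}$. Having revealed $y^{A_{l-1}}$, choose a child $A_l$ that maximizes $\bar F_{A_l}(y^{A_{l-1}})$, and reveal the rest of $y^{A_l}$. Each $\varphi_n$ is injective, so the new signs have not been looked at before. They are independent and fair given the past. Thus $F_{A_l}(y^{A_l})$, $0\le l\le L$, is a martingale with mean $V$. Its last term does not exceed the maximum in (10).

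*Step 4. Conclusion.* By Step 2 and (10),

$$\Big|E\max_{N\le n\le M}|Z_n|-E\max_{N\le n\le M}|Z_n^0|\Big|\le C\eta\sqrt K+8\sup_{n\ge N}\Lambda_n.$$

Let $M\to\infty$ and then $N\to\infty$. ∎

## 3. Main Results

For $0<\varepsilon<1$, let $q_n(\varepsilon)$ be the least number of ranks whose weights at time $n$ add up to at least $\varepsilon$. In addition to (2)–(4), we use three conditions on the weights:

$$\sum_ne^{-q_n(\varepsilon)}<\infty\quad\text{for all }\varepsilon\in(0,1); \tag{11}$$

$$\sum_iv_{ni}\sigma_i\to0\quad\text{a.s.}; \tag{12}$$

$$\Lambda_n(\nu)\to0\quad\text{for some prior }\nu. \tag{13}$$

Condition (12) is the classical *Borel property* of the summability matrix $(v_{ni})$ (Hill, 1951; Weber, 1995).

In Theorems 1 and 2, $\mathscr K$ is either $\mathscr C$, with any $d\ge1$, or $\mathscr D_p$, with $d\ge2$ and $p>d/(d-1)$.

**Theorem 1.** *The estimate (1) is wpc on $\mathscr K$ if and only if (2) and (3) hold. It is cpc on $\mathscr K$ if and only if (2) and (11) hold.*

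**Theorem 2.** *The estimate (1) is spc on $\mathscr K$ if and only if (2), (12) and (13) hold. For weights satisfying (4), these conditions are also necessary and sufficient for it to be spc on $\mathscr A$.*

**Theorem 3.** *Let $v_{ni}=1/\ell_n$ for $k_n<i\le k_n+\ell_n$, where $\ell_n/k_n\to0$, $k_n/n\to0$ and $k_{n+1}/k_n\to1$. Let $\varepsilon>0$. In each of the following settings there is a pair $(X,Y)$, with $Y$ an indicator function of $X$, such that $m_n(x)$ fails to converge in probability to $m(x)$ on a set of $\mu$-measure at least $1-\varepsilon$:*

(i) *$d\ge2$, the norm is Euclidean, and $X$ has a density in $L^{d/(d-1)}$;*

(ii) *$d\ge1$, the maximum norm is used, and $X$ is uniform on $[0,1]^d$.*

The choice $k_n=\lfloor n^{2/3}\rfloor$, $\ell_n=\lfloor n^{1/2}\rfloor$ satisfies (2) and (11), and hence also (3), (12) and (13). So none of the three criteria extends to $\mathscr D_p$ with $d=1$ or $p\le d/(d-1)$.

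*Remark 1. (An explicit form of (13).)* By Lemma 2,

$$\lambda_n\to0\ \Longrightarrow\ (13)\ \Longrightarrow\ \liminf\lambda_n=0.$$

Following Devroye, call a positive sequence $a_n$ semimonotone if $\inf_{n'\ge n}a_{n'}/a_n$ is bounded away from zero. When $1/\lambda_n$ is semimonotone, (13) is equivalent to $\lambda_n\to0$. Roughly, any $\log\log n$ ranks together with any geometrically growing sequence of ranks must carry negligible weight. The prior is needed only for irregular arrays.

*Remark 2. (Examples.)* Assume (2). Consistency here refers to $\mathscr K$.

1. Give equal weight to the ranks $1,4,\ldots,k_n^2$, with $k_n\to\infty$. The strong law of large numbers gives (12). A lacunary set contains at most $1+\log(k_n^2\log n)$ of these ranks. So the estimate is spc when $k_n/\log\log n\to\infty$.

2. Give equal weight to the ranks $1,3,\ldots,3^{k_n-1}$, with $k_n\to\infty$. The estimate is wpc, and (12) holds. But $\lambda_n=1$, so it is never spc. This includes $k_n=\lfloor\frac12\log n\rfloor$, for which $v_n^*\log\log n\to0$.

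3. For the ring estimate, put $w_n=\log((k_n+1)\log n)$. Every set of at most $1+w_n$ ranks in the ring is lacunary, and no lacunary subset of the ring has more than $1+w_n+\log\ell_n$ elements. If $\ell_n/w_n\to\infty$, then (12) follows by summing Hoeffding's bound $2e^{-\varepsilon^2\ell/2}$ over the pairs $(k,\ell)$ with $k\le e^{\varepsilon^2\ell/4}$. So the estimate is spc when $\ell_n/w_n\to\infty$, and it is not spc when $\ell_n/w_n$ is bounded.

4. For $4^j\le n<4^{j+1}$, let $v_n$ be uniform on a $j$-element subset of $\{1,\ldots,2j\}$, and let every such subset occur. Then $\lambda_n\to0$, and all hypotheses of Devroye's strong law hold except monotonicity in $i$. Among any $2j$ signs, $j$ agree. So (12) fails, and the estimate is not spc.

### Proof of Theorem 1

*The sufficiency.* By Lemma 1 we may take $x$ regular. Put $\xi_j=Y_j-h(D_j)$. Then

$$m_n(x)-m(x)=\sum_iv_{ni}\xi_{\pi_n(i)}+\sum_iv_{ni}\big(h(D_{\pi_n(i)})-m(x)\big)=U_n+V_n. \tag{14}$$

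Given $\varepsilon>0$, choose $\delta>0$ with $|h-m(x)|\le\varepsilon$ on $[0,\delta]$, and let $\rho=P(D_1\le\delta)>0$. Outside an event of probability at most $e^{-n\rho^2/2}$, at least $n\rho/2$ observations lie within $\delta$ of $x$. In that case

$$|V_n|\le\varepsilon+2c\sum_{i>n\rho/2}v_{ni}.$$

Thus (2) implies that $V_n\to0$ completely.

Given $D$, the $\xi_j$ are independent and centered, and each lies in an interval of length $2c$. Hence $EU_n^2\le c^2v_n^*$, which proves the weak statement.

Under (11), $q=q_n(\varepsilon)\to\infty$. The $q-1$ largest weights have sum less than $\varepsilon$, and the squares of the others have sum at most $\varepsilon/(q-1)$. Hoeffding's inequality gives

$$P\big(|U_n|>2c\varepsilon+c\sqrt{2\varepsilon}\big)\le2e^{1-q_n(\varepsilon)},$$

which is summable.

*The necessity.* Let $X$ be uniform on $[0,1]^d$. Take for $Y$, in turn, each coordinate of $X$ and $\|X\|^2$. At a point where all these $d+1$ estimates converge in probability, linearity gives

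$$\sum_iv_{ni}\|X_i(x)-x\|^2\to0\quad\text{in probability}.$$

Choose $\delta>0$ with $P(D_1\le\delta)<\varepsilon$. With probability tending to one, the sum is at least $\delta^2\sum_{i>\varepsilon n}v_{ni}$. This proves (2).

Next take $Y_j=\sigma_j$, independent of the $X_j$. Then $m=0$ and $m_n(x)=Z_n$. Since $|Z_n|\le1$ and $EZ_n^2\ge(v_n^*)^2$, convergence in probability forces (3). Fixing the signs at the $q_n(\varepsilon)$ heaviest ranks and using the symmetry of the remaining sum gives $P(Z_n\ge\varepsilon)\ge2^{-q_n(\varepsilon)-1}$. So complete convergence forces (11). ∎

### Proof of Theorem 2

*The necessity.* Theorem 1 gives (2) and (3). The last example in its proof shows that $Z_n\to0$ a.s., with $D_1$ continuously distributed. It suffices to prove (13), since Lemma 5 then yields (12).

Suppose that (13) fails. Fix $N$, and take $\varepsilon$ and the random pair $(n,S)$ from Lemma 3. Let $(n',S')$ be an independent copy, both pairs being independent of the data. Let $E_{ab}$ be the event that $|S|\ge a$, $|S'|\ge b$ and $\pi_n(i_a)=\pi_{n'}(i'_b)$. Condition on $(n',S')$ and use Lemma 4 and (7). For $0<\eta<1$,

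$$P(E_{ab})\le\eta+C\eta^{-6}e^{-a/2}.$$

Taking $\eta=e^{-a/14}$ and using symmetry, we get $P(E_{ab})\le Ce^{-\max(a,b)/14}$.

Let $T=|\pi_n(S)\cap\pi_{n'}(S')|$. If $T\ge k$, then $E_{ab}$ occurs for some $a\ge k$ and some $b$. Hence $P(T\ge k)\le Cke^{-k/14}$. Now define

$$W=E\Big(\prod_{i\in S}\big(1+\tfrac14\sigma_{\pi_n(i)}\big)\ \Big|\ D,\sigma_1,\sigma_2,\ldots\Big).$$

Since $\log(17/16)<1/14$,

$$EW^2=E(17/16)^T\le C,$$

where $C$ does not depend on $N$.

For fixed $(n,S)$ and $D$, the product in $W$ is a probability density with respect to the law of the signs. Under this density, $Z_n$ has mean $v_n(S)/4\ge\varepsilon/4$. As $Z_n\le1$, it exceeds $\varepsilon/8$ with probability at least $\varepsilon/8$. For the event $G_N=[\sup_{j\ge N}Z_j>\varepsilon/8]$ we therefore have

$$\varepsilon/8\le E(WI_{G_N})\le\big(CP(G_N)\big)^{1/2}.$$

Thus $P(G_N)$ stays bounded away from zero, contradicting $Z_n\to0$ a.s.

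*The sufficiency on $\mathscr K$.* Take $x$ regular and use (14). We already know that $V_n\to0$ a.s. Given $D$, the $\xi_j$ are independent, centered and bounded by $2c$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.4) give

$$E\Big(\max_{N\le n\le M}|U_n|\ \Big|\ D\Big)\le4c\,E\Big(\max_{N\le n\le M}|Z_n|\ \Big|\ D\Big). \tag{15}$$

Let $M\to\infty$ and then $N\to\infty$. By Lemma 5 and (12), $U_n\to0$ a.s.

*The sufficiency on $\mathscr A$ under (4).* Apply the last argument to $\xi_j=Y_j-m(X_j)$, conditioning on all the $X_j$. It shows that $\sum_iv_{ni}(Y_i(x)-m(X_i(x)))\to0$ a.s.

Put $k_n=\lfloor\alpha/v_n^*\rfloor$. Then $k_n\to\infty$ by (13), and $k_n/n\to0$ by (2). In view of (4), it remains to prove that, for almost all $x(\mu)$,

$$\frac1{k_n}\sum_{i\le k_n}|m(X_i(x))-m(x)|\to0\quad\text{a.s.} \tag{16}$$

Take $\nu>0$ in (13). Let $J_j=\{n:\lfloor\log n\rfloor=j\}$ and $\kappa_j=\min_{n\in J_j}k_n$. Let $p_j$ be the total mass of the cells $(s,t)$ with $\lfloor2^{-s}t\rfloor=j$, so that $\sum p_j\le1$. At a time $n\in J_j$, every set of at most $1+\log(1/p_j)$ ranks is sparse. For large $n$ the first $k_n$ ranks carry weight at least $1/2$. Selecting the heaviest of them gives

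$$\Lambda_n(\nu)\ge\tfrac12\min\{1,\ \log(1/p_j)/k_n\}.$$

Hence $\log(1/p_j)=o(\kappa_j)$, and

$$\sum_je^{-\gamma\kappa_j}<\infty\quad\text{for all }\gamma>0. \tag{17}$$

For $1\le k<n$, let $G_{nk}$ be the event that, at time $n$,

$$\|X_{k+1}(x)-x\|\le\delta\quad\text{and}\quad\frac1k\sum_{i\le k}|m(X_i(x))-m(x)|>\varepsilon.$$

For almost all $x(\mu)$ and every $\varepsilon>0$, there are $\delta,\gamma>0$ such that $P(G_{nk})\le2e^{-\gamma k}$ for all $k<n$. This is inequality (20) of Devroye (1982), whose derivation holds for any $k<n$.

Fix $j$ and $k<e^j$, and put $q=e^{\gamma k/2}$. Choose a grid of at most $4q$ integers in $J_j$ that includes both ends and has gaps at most $\lceil e^j/q\rceil$. A gap longer than 1 has length at most $2e^j/q$. The probability that the list of the first $k+1$ neighbors changes twice or more in such a gap is at most $4(k+1)^2/q^2$. If this happens in no gap, every list that occurs in $J_j$ occurs at a grid point. Therefore

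$$P\Big(\bigcup_{n\in J_j}G_{nk}\Big)\le8qe^{-\gamma k}+16(k+1)^2/q=O(e^{-\gamma k/3}),$$

uniformly in $j$. Sum over $\kappa_j\le k<e^j$ and over $j$. By (17), almost surely only finitely many of the events $G_{nk_n}$ occur. Finally, $\|X_{k_n+1}(x)-x\|\to0$ a.s. for $x\in\operatorname{support}(\mu)$, because $k_n/n\to0$. This proves (16). ∎

### Proof of Theorem 3

We first show that the ring falls inside any prescribed shell that is small enough. Put $t_n=k_n/n$. Choose $\eta_n\to0$ so slowly that, with probability tending to one, the uniform order statistics of ranks $k_n+1,\ldots,k_n+\ell_n$ in a sample of size $n$ all lie in

$$B_n=(t_n(1-\eta_n),\ t_n(1+\eta_n)).$$

For each $\theta\in(0,1)$ there is a $u(\theta)>0$ such that every interval $(u,(1+\theta)u)$ with $0<u\le u(\theta)$ contains some $B_n$. Indeed, take the last $n$ with $t_n\ge(1+\theta/2)u$, and use $t_{n+1}/t_n\to1$.

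In both constructions, $X$ has a density on $[0,1]^d$ that is bounded away from zero there. We first specify numbers $\delta_j\in(0,1/2)$, and then integers $N_j$ with

$$jN_j^{-d}\le\min\{u(\delta_j/j),\ 1/j\}.$$

Let $x$ be a Lebesgue point of the density in the open cube, and let $F$ be the distribution function of $\|X-x\|$. Given numbers $R_j\in[1,1+\sqrt d]$, put

$$a_j=(R_j-\delta_j)/N_j,\qquad b_j=(R_j+\delta_j)/N_j.$$

Then $0<F(a_j)=O(N_j^{-d})$, while $F(b_j)-F(a_j)$ is eventually at least a positive constant times $\delta_jN_j^{-d}$. For large $j$, the interval $(F(a_j),F(b_j))$ thus contains some $B_{n_j}$, and $n_j\to\infty$. The $F(D_i)$ are uniform. So at time $n_j$, with probability tending to one, all neighbors in the ring have distances in $(a_j,b_j)$.

If $Y=I_{[X\in\Omega]}$ and $h(r)=P(X\in\Omega\mid\|X-x\|=r)$, it follows that

$$\limsup_nEm_n(x)\ge\limsup_j\ \operatorname*{ess\,inf}_{a_j<r<b_j}h(r). \tag{18}$$

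Now $0\le m_n\le1$, and $m=0$ off $\Omega$. It is therefore enough to make $\mu(\Omega)$ small and the right side of (18) positive. Let $\gamma\in(0,1/2)$ be small.

*Part (i).* Put $p=d/(d-1)$ and fix $\beta\in(1/p,1)$. Let $\rho_j=\gamma2^{-j}$, $\delta_j=\rho_je^{-L_j}$ and

$$g_j(y)=L_j^{-\beta}\|y\|^{1-d}I_{[\delta_j\le\|y\|\le\rho_j]}.$$

Since $\|g_j\|_p^p=CL_j^{1-\beta p}$, we can let $L_j\to\infty$ so fast that $\sum_j\|g_j\|_p\le\gamma$. On the unit cube define

$$g(y)=\sum_{j\ge1}\sum_{z\in\mathbb Z^d}g_j(N_jy-z).$$

By periodicity, $\|g\|_p\le\gamma$. Let the density of $X$ be proportional to $1+g$, and let $\Omega=\{g>0\}$. Then $\mu(\Omega)\le C\sum_j\rho_j^d+\gamma\le C\gamma$.

Choose $z\in\mathbb Z^d$ with $R_j=\|N_jx-z\|\in[1,1+\sqrt d]$. For $a_j<r<b_j$, the sphere with center $N_jx$ and radius $N_jr$ contains a point $w$ within $\delta_j$ of $z$. If $2\delta_j\le s\le\rho_j/3$, the points $y$ of this sphere with $s<\|y-w\|\le2s$ have normalized surface measure at least $s^{d-1}/C$. At these points,

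$$g_j(y-z)\ge L_j^{-\beta}(3s)^{1-d}.$$

Summing over dyadic $s$ gives $A_rg(x)\ge L_j^{1-\beta}/C$ for large $j$. As $g=0$ off $\Omega$,

$$1-h(r)\le1/A_rg(x)\le CL_j^{\beta-1}\to0.$$

The right side of (18) equals 1.

*Part (ii).* Let $\delta_j=\gamma2^{-j}$, and write $y^{(1)}$ for the first coordinate of $y$. Let $\Omega$ be the set of $y$ in the cube with $\operatorname{dist}(N_jy^{(1)},\mathbb Z)\le\delta_j$ for some $j\ge1$. Then $\mu(\Omega)\le2\gamma$. Choose $R_j\in[1,2)$ so that $N_jx^{(1)}+R_j$ is an integer. For large $j$ and $a_j<r<b_j$, one of the $2d$ faces of the maximum norm sphere of radius $r$ about $x$ lies in $\Omega$. The right side of (18) is at least $1/(2d)$. ∎

*Remark 3. (Related work and sources.)* Devroye (1981, 1982) controls the bias by differentiating over balls, and Cesari and Colomboni (2020) relate the first nearest neighbor to Lebesgue points. Conditioning on all the distances replaces balls by spheres, which is why (4) is not needed on $\mathscr K$.

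The functions $g_j$ are truncations of Stein's example for the sharpness of the spherical maximal theorem. The removal of the largest coefficients in Lemma 5 follows Montgomery-Smith (1990). The levels and priors are modeled on generic chaining and majorizing measures (Talagrand, 2014). The second moment argument is akin to the capacity criteria of Lyons (1992). The contrast between $Z_n$ and $Z_n^0$ resembles the dynamical sensitivity studied by Benjamini et al. (2003), where coordinates are resampled rather than inserted. The logarithmic threshold for rings is of the type found by Erdős and Rényi (1970) for moving averages.

*Remark 4. (Scope.)* The sufficiency proofs for $\mathscr C$ use only the distances to $x$, so they hold in every separable metric space. On the full class $\mathscr A$ without (4), the conditions of Theorems 1 and 2 are necessary, and Theorem 3 shows that they are not sufficient. We do not characterize the consistent weights in that case.
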